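# A Short Convergence Proof for *m*-Block ADMM with Strongly Convex Objectives and a Small Dual Step

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To manage workloads in geo-distributed datacenters, Xu, Feng and Li use an $m$-block *alternating direction method of multipliers* (ADMM). Their main theorem says that its primal and dual gaps vanish if the objectives are strongly convex, their gradients are Lipschitz continuous, and a level set of the total gap is bounded. The theorem also needs a sufficiently small dual step size. Its statement leaves this condition implicit, and is false without a restriction on the step.

We give a short, self-contained proof. It uses one standard estimate for the primal sweep and one expansion of a square. For every feasible problem with strongly convex objectives, every penalty parameter, and every dual step below an explicit threshold, both gaps are summable. Smoothness, bounded level sets and rank conditions are not needed. With Lipschitz gradients, a few more lines give a linear rate.

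## 1. INTRODUCTION

Large resource allocation problems often consist of several groups of variables tied together by a linear constraint. Request routing and capacity allocation across datacenters, as formulated by Xu, Feng and Li [11], is one example. ADMM suits such problems because it updates one block of variables at a time. Its theory is classical for two blocks [1]. With three blocks it can diverge, even when all objectives are strongly convex [2].

Two remedies are relevant here. First, one can keep the dual step equal to the penalty parameter and make both small [4, 6, 10]. These results do not cover an arbitrary penalty. Second, one can leave the penalty free and shorten only the dual step. Hong and Luo [5] introduced this analysis, using error bounds to show that the sum of the primal and dual gaps decreases. Theorem 1 of [11] adapts their argument to smooth, strongly convex objectives, through three lemmas and a compactness argument. The recent small-step result for a three-block slack model in [12] uses the same Lyapunov function, with primal and dual error bounds.

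In this paper, we prove Theorem 1 of [11] with a different Lyapunov function: the squared distance from the multiplier to a dual solution, plus a multiple of the augmented Lagrangian (Sec. 2). Its *decrease* in one iteration bounds both gaps, so the proof ends with a telescoping sum. We never track the dual function or its minimizers from one iteration to the next, and we take no subsequences. The resulting range of step sizes contains the range that the earlier argument gives with its standard constants (Sec. 3).

The ingredients have precedents. Lemma 1 below is the usual sufficient-decrease and cost-to-go estimate for block coordinate descent [5, 7]. The distance to a dual solution is the classical measure of progress for the method of multipliers [9] and for ADMM [1]. Gao, Xu and Zhang [3] telescope Lagrangian values together with such distances, under a shortened dual step, to obtain ergodic rates for a randomized block method. Our contribution is the weighting in Lemma 2 and the resulting proof for the cyclic method, which to our knowledge is new.

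## 2. THEORY

We first recall the algorithm and its assumptions. The convergence proof is contained in Sec. 2.3. Vector norms are Euclidean, and matrix norms are spectral.

### 2.1 Algorithm

The problem is

$$\min\ f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad Ax=\sum_{i=1}^m A_ix_i=b, \tag{1}$$

where each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex. Throughout, (1) is feasible, as it must be for the dual gap to be finite. We also exclude the trivial case $A=0$, which one iteration solves. For a penalty $\rho>0$, let

$$L(x;y)=f(x)+y^T(Ax-b)+\frac\rho2\|Ax-b\|^2 .$$

From any starting point $(x^0,y^0)$, the algorithm repeats

$$x_i^{k+1}=\operatorname*{argmin}_{x_i}L(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k;y^k),\quad i=1,\dots,m,$$

$$y^{k+1}=y^k+\alpha(Ax^{k+1}-b).$$

The dual step size $\alpha$ is written $\varrho$ in [11]. With $d(y)=\inf_xL(x;y)$ and $d^*=\sup_y d(y)$, the primal and dual gaps are the nonnegative numbers

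$$\Delta_p^k=L(x^{k+1};y^k)-d(y^k),\qquad \Delta_d^k=d^*-d(y^k).$$

### 2.2 Assumptions

The following two assumptions are those of [11]. We use the second only for the rate.

**ASSUMPTION 1.** *Each $f_i$ is $\mu$-strongly convex for some $\mu>0$, i.e., $f_i-\frac\mu2\|\cdot\|^2$ is convex.*

**ASSUMPTION 2.** *Each $f_i$ has a $\kappa$-Lipschitz gradient.*

Theorem 1 of [11] asserts that both gaps tend to $0$ under these assumptions, provided that the level set of $\Delta_p+\Delta_d$ is bounded. It must be read, like the result of [5] that it adapts, as a statement about sufficiently small $\alpha$.

To see why, take $m$ scalar blocks with $f(x)=\frac12\|x\|^2$, $A=I$, $b=0$ and $\rho=1$. The total gap at $(x,y)$ is $\|x+y/2\|^2+\|y\|^2/4$, so all the printed hypotheses hold. Yet $y^{k+1}=(1-\alpha/2)y^k$, and $\Delta_d^k=\|y^k\|^2/4$ does not tend to $0$ when $\alpha\ge4$ and $y^0\ne0$.

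We make the restriction explicit. Let $U$ be the strictly block upper triangular part of $A^TA$, whose $(i,j)$ block is $A_i^TA_j$ for $i<j$ and zero otherwise. Set

$$\sigma=\rho+\frac{\mu}{\|A\|^2},\qquad K=\frac{\rho^2\|U\|^2}{\mu^2}.$$

From now on we suppose that Assumption 1 holds and that

$$0<\alpha<\frac{\sigma}{1+2K}. \tag{2}$$

We write $\varepsilon=\sigma-\alpha-2\alpha K$, which is positive by (2).

### 2.3 Convergence

Let $x^*$ be the solution of (1), and let $p^*=f(x^*)$. At its minimizer over an affine set, a finite convex function has a subgradient normal to that set [8, Theorem 27.4]. So there is a multiplier $y^*$ with $-A^Ty^*\in\partial f(x^*)$. By strong convexity,

$$f(x)\ge p^*-(y^*)^T(Ax-b)+\frac\mu2\|x-x^*\|^2 .$$

Since $\|Ax-b\|\le\|A\|\,\|x-x^*\|$, it follows that for all $x$ and $y$,

$$L(x;y)-p^*\ \ge\ (y-y^*)^T(Ax-b)+\frac\sigma2\|Ax-b\|^2. \tag{3}$$

In particular $d(y^*)\ge p^*$, while $d(y)\le L(x^*;y)=p^*$ for every $y$. Hence $d^*=p^*$, and

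$$L(x^{k+1};y^k)-p^*=\Delta_p^k-\Delta_d^k. \tag{4}$$

Define the descent achieved by the primal sweep, and our Lyapunov function, by

$$D^k=L(x^k;y^k)-L(x^{k+1};y^k),$$

$$W^k=\|y^k-y^*\|^2+(\sigma-\alpha)\big(L(x^k;y^k)-p^*\big).$$

**LEMMA 1.** *$D^k\ge0$ and $\Delta_p^k\le KD^k$.*

PROOF. Let $\delta=x^{k+1}-x^k$. The $i$-th update minimizes a $\mu$-strongly convex function, so it lowers $L$ by at least $\frac\mu2\|\delta_i\|^2$. Summing over $i$ gives $D^k\ge\frac\mu2\|\delta\|^2$.

The optimality condition of the same update is

$$\rho\sum_{j>i}A_i^TA_j\delta_j\ \in\ \partial f_i(x_i^{k+1})+A_i^Ty^k+\rho A_i^T(Ax^{k+1}-b).$$

Together, these conditions say that $g=\rho U\delta$ is a subgradient of $L(\cdot\,;y^k)$ at $x^{k+1}$. Thus for every $z$,

$$L(x^{k+1}+z;y^k)-L(x^{k+1};y^k)\ \ge\ g^Tz+\frac\mu2\|z\|^2\ \ge\ -\frac{\|g\|^2}{2\mu}.$$

Taking the infimum over $z$ yields $\Delta_p^k\le\frac{\|g\|^2}{2\mu}\le K\cdot\frac\mu2\|\delta\|^2\le KD^k$. $\square$

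**LEMMA 2.** *$W^k\ge\frac12\|y^k-y^*\|^2$, and*

$$W^{k+1}\le W^k-\varepsilon D^k-2\alpha\Delta_d^k. \tag{5}$$

PROOF. Let $v=y^k-y^*$. At $y=y^k$, the right side of (3) is at least $-\|v\|^2/(2\sigma)$. As $0<\sigma-\alpha<\sigma$, the first claim follows.

Let $r=Ax^{k+1}-b$. The sweep lowers $L$ by $D^k$. The dual update then raises $L$ by $\alpha\|r\|^2$ and replaces $v$ by $v+\alpha r$. Therefore

$$\begin{aligned}
W^{k+1}-W^k&=2\alpha v^Tr+\alpha^2\|r\|^2+(\sigma-\alpha)\big(\alpha\|r\|^2-D^k\big)\\
&=2\alpha\Big(v^Tr+\frac\sigma2\|r\|^2\Big)-(\sigma-\alpha)D^k\\
&\le2\alpha\big(\Delta_p^k-\Delta_d^k\big)-(\sigma-\alpha)D^k &&\text{by (3) and (4)}\\
&\le-\varepsilon D^k-2\alpha\Delta_d^k &&\text{by Lemma 1.}\quad\square
\end{aligned}$$

Put $C=\max\{K/\varepsilon,\,1/(2\alpha)\}$. The two lemmas give

$$\Delta_p^k+\Delta_d^k\ \le\ KD^k+\Delta_d^k\ \le\ C\,(W^k-W^{k+1}). \tag{6}$$

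Since $W^k\ge0$ for all $k$, summing (6) proves the theorem.

**THEOREM 1.** *Let (1) be feasible with $A\neq0$, and let Assumption 1 hold. For every $\rho>0$, every step size satisfying (2), and every starting point,*

$$\sum_{k=0}^\infty\big(\Delta_p^k+\Delta_d^k\big)\le CW^0 .$$

*In particular, $\Delta_p^k\to0$ and $\Delta_d^k\to0$.*

Finiteness of $f$ was used only to obtain $y^*$ and to make $W^0$ finite. The proof therefore also covers closed, proper, strongly convex $f_i$ that take the value $+\infty$, provided that a multiplier $y^*$ exists and $f(x^0)<\infty$. This allows constraints on individual blocks, such as nonnegativity.

### 2.4 Iterates and Rate of Convergence

Theorem 1 also implies $x^k\to x^*$. Indeed, strong convexity at the midpoint of $x^{k+1}$ and $x^*$ gives

$$d(y^k)\le\tfrac12L(x^{k+1};y^k)+\tfrac12p^*-\tfrac\mu8\|x^{k+1}-x^*\|^2,$$

which rearranges to

$$\|x^{k+1}-x^*\|^2\le\frac4\mu\big(\Delta_p^k+\Delta_d^k\big). \tag{7}$$

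A linear rate is announced in [11] and deferred to a technical report. To derive one from (5), add Assumption 2. Let $\Lambda=\kappa+\rho\|A\|^2$, and let $s$ be the smallest positive singular value of $A$.

Adding a vector of $\ker A^T$ to $y^*$ gives another multiplier, so we may choose $y^*$ with $y^0-y^*\in\operatorname{range}A$. Each dual update adds $\alpha A(x^{k+1}-x^*)$. Hence $v=y^k-y^*$ stays in that range, and $\|A^Tv\|\ge s\|v\|$.

The function $L(\cdot\,;y^k)$ has a $\Lambda$-Lipschitz gradient. At $x^*$ its value is $p^*$ and its gradient is $A^Tv$. One gradient step from $x^*$ therefore shows that

$$\Delta_d^k\ \ge\ p^*-L\big(x^*-A^Tv/\Lambda;\,y^k\big)\ \ge\ \frac{s^2\|v\|^2}{2\Lambda}.$$

By (4) and Lemma 1, we also have $L(x^k;y^k)-p^*=D^k+\Delta_p^k-\Delta_d^k\le(1+K)D^k$. Thus

$$W^k\le\frac{2\Lambda}{s^2}\Delta_d^k+\sigma(1+K)D^k\le\frac{2\alpha\Delta_d^k+\varepsilon D^k}{c},\qquad c=\min\Big\{\frac{\alpha s^2}{\Lambda},\ \frac{\varepsilon}{\sigma(1+K)}\Big\}\in(0,1).$$

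Now (5) gives $W^{k+1}\le(1-c)W^k$. Combining this with (6), (7) and Lemma 2, we obtain the following.

**THEOREM 2.** *Under the hypotheses of Theorem 1 and Assumption 2, with $y^*$ chosen as above, each of $\Delta_p^k$, $\Delta_d^k$, $\|x^{k+1}-x^*\|^2$ and $\|y^k-y^*\|^2$ is $O\big((1-c)^k\big)$.*

## 3. COMPARISON WITH THE EARLIER PROOF

This section is not needed for the theorems. It compares our proof with the argument of [5] as adapted in Sec. 4.3 of [11]. We have not consulted the technical report that accompanies [11].

### 3.1 Steps Removed

Let $\bar x^{k+1}$ minimize $L(\cdot\,;y^k)$, and let $V^k=\Delta_p^k+\Delta_d^k$. The earlier argument estimates the change in each gap separately, and combines the two estimates into

$$V^k-V^{k-1}\le\alpha\|A(x^k-\bar x^{k+1})\|^2-\alpha\|A\bar x^{k+1}-b\|^2-D^k .$$

It absorbs the positive term using a descent bound, an error bound and a gradient bound:

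$$D^k\ge\gamma\|x^{k+1}-x^k\|^2,\qquad \|x^k-\bar x^{k+1}\|\le\tau\|\nabla_xL(x^k;y^k)\|\le\tau\eta\|x^{k+1}-x^k\| .$$

At this point it has shown only that two residuals vanish. A second argument must pass from residuals to gaps. In [11], this uses the bounded level set, a convergent subsequence, the optimality of its limit, and the monotonicity of $V^k$. In [5, 12], it uses a dual error bound.

Our proof replaces the two gap estimates by the computation in Lemma 2. It needs no second argument, because $\Delta_d^k$ itself appears in (5). It needs no smoothness, because Lemma 1 takes the subgradient at $x^{k+1}$, where the optimality conditions give it exactly. We neither use nor claim that $V^k$ is monotone.

### 3.2 Range of Step Sizes

The earlier argument requires $\alpha<\gamma/(\tau\eta\|A\|)^2$. Values of these constants are not given in [11]. The standard ones supplied by Assumptions 1 and 2 are $\gamma=\mu/2$, $\tau=1/\mu$ and $\eta=\kappa+\rho\|M\|$, where $M=A^TA-U$. We check that (2) allows every step size that they allow.

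Let $(a,u,w)=\frac\rho\mu\big(\|A\|^2,\|U\|,\|M\|\big)$. In units of $\mu/\|A\|^2$, our threshold is $(1+a)/(1+2u^2)$. Since $\kappa\ge\mu$, the earlier one is at most $1/\big(2(1+w)^2\big)$.

The matrix $M-U^T$ is the block diagonal part of both $A^TA$ and $M$, so $u\le w+\min\{a,w\}\le w+\sqrt{aw}$. The Cauchy–Schwarz inequality gives $u^2\le(1+a)(w^2+w)$. Hence $1+2u^2\le2(1+a)(1+w)^2$, as required.

Condition (2) also admits the usual choice $\alpha=\rho$ whenever $2\rho^3\|A\|^2\|U\|^2<\mu^3$. So the same proof yields convergence of unmodified $m$-block ADMM for strongly convex objectives and a small penalty, a result due to Han and Yuan [4] with a different threshold.

## 4. CONCLUSION

We have proved the convergence theorem of Xu, Feng and Li with its step size restriction made explicit, and without its smoothness and level set hypotheses. The proof balances two effects. First, a primal sweep achieves a descent that bounds the remaining primal gap. Second, a dual update changes the Lyapunov function by at most $2\alpha(\Delta_p^k-\Delta_d^k)$. For strongly convex objectives and a step satisfying (2), the descent outweighs the term $2\alpha\Delta_p^k$, and both gaps are summable. With Lipschitz gradients, they decay geometrically.
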